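# Attainable almost complete rates for the conditional density with a functional covariate and censoring, when smoothness and mixing are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of a right-censored lifetime, uniformly on a compact interval, at a fixed value of a functional covariate. The data are algebraically α-mixing with any exponent $a>1$ and have bounded pairwise conditional densities. The Hölder exponents are at most one, and censoring may depend on the covariate. We first bound the error of a median of block kernel estimators. We then find all the almost complete rates that one estimator can achieve uniformly over a bounded family of smoothness and dependence classes. This second result assumes that the small ball function is known up to a constant factor and, for non-nested smoothness classes, that the censoring distribution is Lipschitz in time. Adaptation to smoothness alone is free, and so is adaptation to dependence alone. Adaptation to both can cost a power of $n$, and we determine exactly when it is free.

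**Key words:** conditional density; censored data; small ball probabilities; strong mixing; adaptive estimation.

**AMS 2020 Mathematics Subject Classification:** 62G07; 62G20; 62N01; 62R10.

**Résumé.** Sous les hypothèses ci-dessus, nous caractérisons les vitesses presque complètes qu'un même estimateur de la densité conditionnelle peut atteindre lorsque la régularité et la dépendance sont inconnues. L'adaptation à l'une des deux est gratuite ; l'adaptation simultanée ne l'est pas toujours.

## Introduction

Let $f(y|x)$ be the conditional density of a lifetime given a covariate in a semi-metric space, and let $\phi(t)$ be the probability of the ball of radius $t$ around $x$. For censored data with mixing coefficients $\alpha(l)\le cl^{-a}$, Theorem 1 of Dabana, Agbokou and Gneyou (2024) states that a Kaplan–Meier weighted kernel estimator has uniform error

$$
O(h_K^{b_1})+O(h_H^{b_2})+O\Big(\sqrt{\frac{\log n}{nh_H\phi(h_K)}}\Big)\quad\text{almost completely (a.co.).}\tag{1}
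$$

Here $b_1,b_2$ are Hölder exponents. The joint small ball probabilities must be of order at most $\phi^{1+\varepsilon}$, and the hypotheses force $a>1+1/\varepsilon$. Optimizing (1) requires knowledge of $b_1$ and $b_2$.

Related upper bounds appear in Ferraty and Vieu (2006) and, for local linear estimators under censoring, in Benkhaled et al. (2020) and Benkhaled and Madani (2022). Matsuoka and Torrent (2026) treat functional regression with $a>3$. For independent functional data, Mas (2012) gives lower bounds in regression, and Chagny and Roche (2014) estimate the conditional distribution function adaptively. Lerasle (2009) and Asin and Johannes (2016) obtain adaptation for real data that mix fast enough to keep the rates of the independent case. We know of no result that describes the attainable rates when dependence may change them and is itself unknown.

We improve (1) in two steps, under the assumptions of Section 2.

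- Theorem 1 gives a bound for every $a>1$ and $\varepsilon\in[0,1]$, under covariate-dependent censoring. It reduces to (1) when $a\ge1+1/\varepsilon$. Its failure probability $O(n^{-a})$ cannot be improved.
- Theorem 2, the main result, is a necessary and sufficient condition for a family of rates, indexed by $(b_1,b_2,a,\varepsilon)$, to be attained uniformly by one estimator. The condition involves the optimal rate $r_n$ of each model and a second rate $s_n\le r_n$. The second rate measures the effect of clusters too rare to appear in the sample.

We borrow several tools. The ratio of occurrences to exposure is that of Nielsen and Linton (1995). Medians of block estimators were studied under mixing by Lerasle and Oliveira (2011) and by Lovas and Tukora (2026), who obtain failure probability $O(n^{-a}\log^an)$ at a fixed tolerance. The reduction of adaptation to pairs of models follows Cai and Low (2005) and Juditsky and Nemirovski (2020). Our comparison of two bandwidth pairs is inspired by Goldenshluger and Lepski (2011).

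Sections 1 and 2 give the estimators and the assumptions. Section 3 contains the results, Section 4 computes the rates in examples, and Section 5 proves the lemmas.

## 1. Construction of estimators

Let $(X_i,Y_i,C_i)$ be strictly stationary, with $Y_i,C_i\ge0$ and $X_i$ in a semi-metric space $(\mathcal F,d)$. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb I\{Y_i\le C_i\}$ for $i\le n$, where $n\ge3$. Fix $x\in\mathcal F$ and let $B(x,t)$ be the closed ball. We scale time so that the interval of estimation is $[0,1]$, and write

$$
\|\hat f-f\|=\sup_{0\le y\le1}|\hat f(y|x)-f(y|x)|.
$$

The kernels satisfy $A_1\mathbb I_{[0,1]}\le K\le A_2\mathbb I_{[0,1]}$ with $A_1>0$, and $H'$ is bounded, nonnegative, positive on $(-1,1)$ and zero outside $[-1,1]$. We abbreviate the bandwidths to $(k,h)=(h_K,h_H)\in(0,1]^2$. For $y\in[0,1]$, put

$$
U_i=K\Big(\frac{d(x,X_i)}k\Big)H'\Big(\frac{y-T_i}h\Big)\delta_i\mathbb I\{T_i\le1\},\qquad
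V_i=K\Big(\frac{d(x,X_i)}k\Big)\int_0^1H'\Big(\frac{y-t}h\Big)\mathbb I\{T_i\ge t\}\,dt.
$$

Take $J=\lceil\log n\rceil$ consecutive blocks of length $N=\lfloor n/J\rfloor$, so that $N\le n/\log n\le4N$. With the constants $\nu,\eta$ of Section 2, define

$$
\hat\lambda^{(j)}_{k,h}(y)=\frac{\sum_{i\in\text{block }j}U_i}{\sum_{i\in\text{block }j}V_i}\wedge\frac\nu\eta,\qquad
\hat\lambda_{k,h}(y)=\operatorname*{median}_{j\le J}\hat\lambda^{(j)}_{k,h}(y).
$$

A ratio with zero denominator is set to $0$. These statistics estimate the conditional hazard $\lambda(y|x)$.

We evaluate hazard estimators on the grid $\mathcal G_n=\{0,1/n,\dots,1\}$ and extend them as right-continuous step functions. The density estimator is

$$
\hat f_{k,h}(y|x)=\hat\lambda_{k,h}(y)\exp\Big(-\int_0^y\hat\lambda_{k,h}(t)\,dt\Big).\tag{2}
$$

Adaptation also needs a statistic that detects clustering. For an integer $1\le m\le N$, cut block $j$ into consecutive *stretches* of length $m$, the last possibly shorter. Let $M_1,M_2,\dots$ be the numbers of covariates in these stretches that fall in $B(x,k)$. With $\phi$ as in (A1) below, set

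$$
\hat w^{(j)}(k,m)=\frac{\sum_iM_i^2}{(N\phi(k))^2},\qquad \hat w(k,m)=\operatorname*{median}_{j\le J}\hat w^{(j)}(k,m).
$$

## 2. Assumptions

Fix a reference law $\mu$ on $\mathcal F$ such that $\phi(t)=\mu(B(x,t))>0$ for all $t>0$. Fix also constants $A,c>0$, $\nu\ge1$, $L\ge4$ and $0<\eta\le1/2$.

A model is indexed by $\theta=(b,D)$. The smoothness is $b=(b_1,b_2)\in(0,1]^2$, and the dependence is $D=(a,\varepsilon)\in(1,\infty)\times[0,1]$. Below, $z,z'\in B(x,1)$, $y,y'\in[0,1]$ and $t\in(0,1]$ are arbitrary.

**(A1)** $\phi(t)/2\le P(X_1\in B(x,t))\le2\phi(t)$.

**(A2)** $|f(y|z)-f(y'|z')|\le A\big(d(z,z')^{b_1}+|y-y'|^{b_2}\big)$.

**(A3)** $f(y|z)\le\nu$.

**(A4a)** The strong mixing coefficients of $(X_i,Y_i,C_i)$ satisfy $\alpha(l)\le cl^{-a}$ for $l\ge1$.

**(A4b)** For $i\ne j$, the pair $(Y_i,Y_j)$ has a conditional density given $(X_i,X_j)$ bounded by $L$, and $P(X_i,X_j\in B(x,t))\le L\phi(t)^{1+\varepsilon}$.

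**(A5)** $Y_1$ and $C_1$ are independent given $X_1$, and the function $R(y|z)=P(Y_1\ge y|X_1=z)P(C_1\ge y|X_1=z)$ is at least $\eta$.

**(A6)** The map $y\mapsto P(C_1\ge y|X_1=z)$ is $\nu$-Lipschitz on $[0,1]$.

We denote by $\mathcal P(\theta)$ the set of laws satisfying (A1)–(A6). The index ranges over an arbitrary nonempty set

$$
\Theta\subset[\beta,1]\times(0,1]\times[a_0,a_1]\times[0,1],\qquad \beta>0,\quad 1<a_0\le a_1<\infty.
$$

The symbol $\lesssim$ hides constants depending only on the kernels and on $A,c,\nu,L,\eta,\beta,a_0,a_1$.

**Remark 1 (Comments on the assumptions).** For $\varepsilon=0$, the joint small ball condition follows from (A1). The censoring law need not be regular in the covariate. Unlike Dabana et al. (2024), we impose (A2) on an interval that starts at the time origin, because (2) integrates the hazard.

**Remark 2 (Why the estimator is changed).** Marginal Kaplan–Meier weights can be inconsistent under conditional independence alone. Take i.i.d. data with $X$ uniform on $[0,1]$, $x=0$, and $Y$ uniform on $[0,2]$ and independent of $(X,C)$. Let $C=2$ if $X\le1/2$, and let $C$ be uniform on $[0,2]$ otherwise. Nothing is censored near $x$, but the weights tend to $(1-y/4)^{-1}$. The weighted estimator therefore tends to $1/(2-y/2)$ instead of $1/2$.

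## 3. Main results

### 3.1. The almost complete convergence for given bandwidths

Define

$$
\Delta_D(k)^2=N^{-a/(a+1)}+\frac{\phi(k)^{\varepsilon-1}}N\min\Big\{N^{1/(a+1)},\ \phi(k)^{-(1+\varepsilon)/a}\Big\}.
$$

This quantity is nonincreasing in $k$.

**Theorem 1.** *Under (A1)–(A5), with any $a>1$ and $\varepsilon\in[0,1]$, there is a constant $C$ such that, for all $n\ge3$ and $k,h\in(0,1]$,*

$$
P\left(\|\hat f_{k,h}-f\|>C\Big[k^{b_1}+h^{b_2}+\sqrt{\frac{\log n}{nh\phi(k)}}+\Delta_D(k)\Big]\right)\le Cn^{-a}.
$$

*The constant depends only on the kernels and on $A,c,\nu,L,\eta,a$. If $\varepsilon>0$ and $a\ge1+1/\varepsilon$, the term $\Delta_D(k)$ can be omitted, which gives (1).*

**Proof of Theorem 1.** We use three lemmas, stated uniformly in $a\in[a_0,a_1]$ for later use. Here we take $a_0=a_1=a$. Throughout the proofs of upper bounds we may assume that $n$ is large.

**Lemma 1.** *There is $p=p(a_0,a_1)\in(0,1)$ with the following property under (A4a). Consider at most $n\log^3n$ statistics, each computed on every block and each assigned a deterministic interval. Suppose that each block value lies outside its interval with probability at most $p$. Then, outside an event of probability $\lesssim n^{-a}$, every median over the blocks lies in its interval.*

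Fix this $p$, and put

$$
m_a=\big\lceil\{(1\vee 1000c/p)N\}^{1/(a+1)}\big\rceil,\qquad
w_a(k)=\frac{E\big(\sum_{i\le m_a}\mathbb I\{X_i\in B(x,k)\}\big)^2}{Nm_a\phi(k)^2}.
$$

For large $n$ we have $m_a\le N$. Let also $\lambda_{k,h}(y)=EU_1/EV_1$.

**Lemma 2.** *Under (A1)–(A3) and (A5), $\lambda$ is bounded by $\nu/\eta$ and satisfies (A2) with another constant. Moreover,*

$$
|\lambda_{k,h}(y)-\lambda(y|x)|\lesssim k^{b_1}+h^{b_2}.\tag{3}
$$

*If (A6) also holds, then for $k\le k'$ and $h'\le h$,*

$$
|\lambda_{k',h'}(y)-\lambda_{k',h}(y)|\lesssim h^{b_2},\qquad
|\lambda_{k,h}(y)-\lambda_{k',h}(y)|\lesssim (k')^{b_1}+h.\tag{4}
$$

**Lemma 3.** *Under (A1)–(A5), for each $j,k,h,y$, with probability at least $1-p$,*

$$
|\hat\lambda^{(j)}_{k,h}(y)-\lambda_{k,h}(y)|^2\lesssim\frac1{Nh\phi(k)}+w_a(k).\tag{5}
$$

*In addition,*

$$
w_a(k)\lesssim\frac1{N\phi(k)}+\Delta_D(k)^2.\tag{6}
$$

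We have $f(y|x)=\lambda(y|x)\exp(-\int_0^y\lambda(t|x)dt)$. Hence any nonnegative grid estimator $\hat\lambda$, transformed as in (2), satisfies

$$
\|\hat f-f\|\lesssim\max_{y\in\mathcal G_n}|\hat\lambda(y)-\lambda(y|x)|+n^{-b_2}.\tag{7}
$$

If $h<1/n$, the theorem is trivial because the error is bounded. Otherwise, apply Lemma 1 to (5) at the $n+1$ grid points, and use (3), (6) and (7).

Finally, suppose that $a\ge1+1/\varepsilon$. Then $a\ge2$ and $\Delta_D(k)^2\le N^{-2/3}+1/(N\phi(k))$. Since $N^{-1/3}\le h+(Nh)^{-1/2}$ and $h\le h^{b_2}$, the other terms absorb $\Delta_D(k)$. ∎

The next proposition, proved in Section 5, shows that the probability bound is sharp.

**Proposition 1.** *Allow any $a>0$ in (A4a). There is $c'>0$ such that every estimator $\tilde f_n$ satisfies*

$$
\sup_{P\in\mathcal P(\theta)}P(\|\tilde f_n-f\|\ge1/8)\ge c'n^{-a}.
$$

*In particular, almost complete consistency uniformly over $\mathcal P(\theta)$ is impossible when $a\le1$.*

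### 3.2. The rates attainable by a single estimator

For $r\in(0,1]$, write $\varphi=\phi(r^{1/b_1})$ and define $\Psi_i=\Psi_i(r;b,D)$ by

$$
\Psi_1=\frac1{r^{2+1/b_2}\varphi},\qquad \Psi_2=r^{-2-2/a},
$$

$$
\Psi_3=\frac{(r^2\varphi^{1-\varepsilon}\vee\varphi^{1+\varepsilon})^{-1/a}}{r^2\varphi^{1-\varepsilon}},\qquad
\Psi_4=(r\varphi\vee r^2\varphi^{1-\varepsilon})^{-1-1/a}.
$$

All four are nonincreasing in $r$ and in $\varphi$. With the convention $\inf\emptyset=1$, set

$$
r_n(b,D)=\inf\Big\{r\in(0,1]:\ \Psi_1\vee\Psi_2\vee\Psi_3\le\frac n{\log n}\Big\},\qquad
s_n(b,D)=\inf\Big\{r\in(0,1]:\ \Psi_4\le\frac n{\log n}\Big\}.
$$

Since $\Psi_3/\Psi_4=(1\vee\varphi^\varepsilon/r)^{1-1/a}\ge1$, we have $s_n\le r_n$.

**Definition 1.** Let $\rho_n(\theta)>0$ be nonincreasing in $n$ for each $\theta\in\Theta$. The family $\rho$ is *attainable* if there are estimators $\tilde f_n$, not depending on $\theta$, and a constant $C$ such that

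$$
\sum_n\ \sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P(\theta)}P\big(\|\tilde f_n-f\|>C\rho_n(\theta)\big)<\infty.\tag{8}
$$

The estimators may use $\Theta$, the family $\rho$, the function $\phi$ and the fixed constants of Section 2.

**Theorem 2.** *The family $\rho$ is attainable if and only if there is a constant $C$ such that, for all large $n$ and all $\theta=(b,D)$ and $\theta'=(b',D')$ in $\Theta$,*

$$
r_n(b,D)\le C\rho_n(\theta)\qquad\text{and}\qquad s_n(b,D')\le C\max\{\rho_n(\theta),\rho_n(\theta')\}.\tag{9}
$$

*In that case the terms of (8) can be made $O(n^{-a_0})$. If the vectors $b$ occurring in $\Theta$ are totally ordered coordinatewise, the theorem also holds with (A6) removed from the models.*

The second condition combines the smoothness of one model with the dependence of another. Since $s_n\le r_n$, we obtain the following at once.

**Corollary 1.** *The optimal uniform almost complete rate on $\mathcal P(\theta)$ is $r_n(\theta)$, up to constants. One estimator attains it for all $\theta\in\Theta$ if the elements of $\Theta$ share the same $D$, and also if they share the same $b$.*

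**Proof of Theorem 2.** We need two more lemmas.

**Lemma 4.** *Under (A1) and (A4a), for each $j$, $k$ and $m\le N$, each of the following holds with probability at least $1-p$:*

$$
\hat w^{(j)}(k,m)\lesssim \frac mN+w_a(k),\tag{10}
$$

$$
w_a(k)\lesssim\hat w^{(j)}(k,m_a)+\Big(\frac{m_a}{N\phi(k)}\Big)^2.\tag{11}
$$

**Lemma 5.** *There is $\gamma>0$ with the following property. Let $3\le n\le n'\le2n$, $r\in(0,1]$ and $\theta,\theta'\in\Theta$. Suppose that either*

*(i) $\theta'=\theta$ and $\max_{i\le3}\Psi_i(r;b,D)>n/\log n$, or*

*(ii) $\Psi_4(r;b,D')>n/\log n$.*

*Then every estimator based on $n'$ observations satisfies $P(\|\tilde f_{n'}-f\|\ge\gamma r/2)\ge n^{-1/2}/4$ for some $P\in\mathcal P(\theta)\cup\mathcal P(\theta')$.*

*Necessity.* If (8) holds, then for every large $n$ some term of index $n'\in[n,2n]$ is below $1/n$, hence below $n^{-1/2}/4$. Apply Lemma 5 with $r=r_n(b,D)/2$, and then with $r=s_n(b,D')/2$. Since $\rho_{n'}\le\rho_n$, we obtain (9).

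*Sufficiency.* After multiplying $\rho$ by a constant, we may assume that (9) holds with $C=1/2$.

*Step 1: a good event.* Consider all dyadic $k\in[n^{-1/\beta},1]$ and $h\in[1/n,1]$, all $y\in\mathcal G_n$ and all $m\le N$. They index $O(n\log^2n)$ statistics. By Lemma 1, outside an event of probability $\lesssim n^{-a_0}$, the bounds (5), (10) and (11) hold for all the corresponding medians, with $a$ the exponent of the true model. We work on this good event.

*Step 2: an estimator for each pair of models.* Order $\Theta$ lexicographically and take $\theta\le\theta'$, so that $b_1\le b_1'$. Round $\rho_n(\theta)\vee\rho_n(\theta')$ up to an integer power of two, and call the result $r$. If $r\ge1$, put $\Lambda_{\theta\theta'}=0$.

If $r<1$, then (9) and monotonicity give

$$
\max_{i\le3}\Psi_i(r;b,D)\le4N,\qquad \max_{i\le3}\Psi_i(r;b',D')\le4N,\qquad \Psi_4(r;b,D')\le4N.\tag{12}
$$

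Round $r^{1/b_1},r^{1/b_2},r^{1/b_1'},r^{1/b_2'}$ up to powers of two, called $k,h,k',h'$. Then $k\le k'$. These bandwidths lie in the ranges of Step 1, because $\Psi_1\le n/\log n$ for both models. Define

$$
\Gamma=\hat\lambda_{k,h}+\hat\lambda_{k',h'}-\hat\lambda_{k',h\vee h'},\qquad
\Lambda_{\theta\theta'}=\begin{cases}\Gamma&\text{if }\hat w(k,m_{a'})\le C_0r^2,\\ \hat\lambda_{k',h'}&\text{otherwise,}\end{cases}
$$

where $C_0$ is chosen below. In all cases set $\Lambda_{\theta'\theta}=\Lambda_{\theta\theta'}$.

We claim that, whichever of the two models is true,

$$
\max_{y\in\mathcal G_n}|\Lambda_{\theta\theta'}(y)-\lambda(y|x)|\le C_1\big(\rho_n(\theta)+\rho_n(\theta')\big)\tag{13}
$$

with a uniform constant $C_1$. This is clear for $r\ge1$. Steps 3 and 4 prove it for $r<1$.

*Step 3: the bias.* If $h\le h'$, then $\Gamma=\hat\lambda_{k,h}$, and (3) gives bias $\lesssim r$ in both models. This is the only case that occurs when the vectors $b$ are totally ordered, and it does not use (A6).

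Suppose that $h>h'$. Under $\theta$, (3) and (4) bound the bias of $\Gamma$ by

$$
|\lambda_{k,h}-\lambda|+|\lambda_{k',h'}-\lambda_{k',h}|\lesssim k^{b_1}+h^{b_2}\lesssim r.
$$

Under $\theta'$, since $h\le2r$, they bound it by

$$
|\lambda_{k',h'}-\lambda|+|\lambda_{k,h}-\lambda_{k',h}|\lesssim (k')^{b_1'}+(h')^{b_2'}+h\lesssim r.
$$

*Step 4: the stochastic error.* By the bounds on $\Psi_1$, the first term in (5) is $\lesssim r^2$ for all three bandwidth pairs in $\Gamma$.

With $u=r^2\varphi^{1-\varepsilon}$, we can write $\Psi_3=\min\{u^{-1-1/a},\,u^{-1}\varphi^{-(1+\varepsilon)/a}\}$. The bounds on $\Psi_2$ and $\Psi_3$ in (12) therefore give

$$
\Delta_D(k')\le\Delta_D(k)\lesssim r,\qquad\Delta_{D'}(k')\lesssim r,\qquad m_{a'}/N\lesssim r^2.
$$

Suppose that $\theta$ is true. By (6), both $w_a(k)$ and $w_a(k')$ are $\lesssim r^2$, so $\Gamma$ has error $\lesssim r$. By (10), $\hat w(k,m_{a'})\lesssim r^2$. Choose $C_0$ to be the constant in this last bound. Then $\Gamma$ is selected, and (13) holds.

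Suppose that $\theta'$ is true. Then $w_{a'}(k')\lesssim r^2$, so $\hat\lambda_{k',h'}$ has error $\lesssim r$. It remains to show that $w_{a'}(k)\lesssim r^2$ whenever $\Gamma$ is selected. The bound on $\Psi_4$ gives

$$
N^{-a'/(a'+1)}\lesssim r\phi(k)\vee r^2\phi(k)^{1-\varepsilon'}.
$$

If the second term on the right is the larger, then $\Delta_{D'}(k)\lesssim r$ and (6) suffices. Otherwise $m_{a'}/(N\phi(k))\lesssim r$, and (11) gives $w_{a'}(k)\lesssim C_0r^2+r^2$. This proves (13).

*Step 5: aggregation.* On $\mathcal G_n$, define

$$
\tilde\lambda(y)=\inf_{\theta\in\Theta}\sup_{\theta'\in\Theta}\big\{\Lambda_{\theta\theta'}(y)+C_1\rho_n(\theta)-C_1\rho_n(\theta')\big\}.
$$

Only finitely many distinct statistics $\Lambda_{\theta\theta'}$ occur. The quantity $\tilde\lambda(y)$ is a finite Lipschitz function of them, so it is measurable.

Let $\theta_0$ be the true model. Taking $\theta=\theta_0$ and using (13) gives $\tilde\lambda\le\lambda+2C_1\rho_n(\theta_0)$. Taking $\theta'=\theta_0$ for each $\theta$ gives $\tilde\lambda\ge\lambda-2C_1\rho_n(\theta_0)$.

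Truncate $\tilde\lambda$ to $[0,\nu/\eta]$ and define $\tilde f_n$ as in (2). The definition of $\Psi_1$ implies $n^{-b_2}\le r_n(b,D)$ in every model, so (7) completes the proof. ∎

### 3.3. The almost complete convergence of the mode estimator

**Corollary 2.** *Let $\rho$ satisfy (9), and let $\hat y_n$ maximize the estimator of Theorem 2 on $[0,1]$. Suppose that $P\in\mathcal P(\theta)$ with $\theta\in\Theta$. Suppose also that $f(y^*|x)-f(y|x)\ge c_0|y-y^*|^2$ on $[0,1]$, for some $y^*\in[0,1]$ and $c_0>0$. Then $|\hat y_n-y^*|=O(\rho_n(\theta)^{1/2})$ a.co.*

**Proof.** The maximum is attained at a grid point, and $c_0|\hat y_n-y^*|^2\le f(y^*|x)-f(\hat y_n|x)\le2\|\tilde f_n-f\|$. ∎

We do not claim that this rate is optimal for the mode.

## 4. Examples

### 4.1. Polynomial small ball probabilities

Suppose that $\phi(t)\asymp t^{d_0}$, and put $\kappa=d_0/b_1$. Then $r_n\asymp(\log n/n)^{1/e}$ and $s_n\asymp(\log n/n)^{1/e^*}$, uniformly in the indices, where

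$$
e(b,D)=2+\max\Big\{\kappa+\frac1{b_2},\ \frac2a,\ (1-\varepsilon)\kappa+\frac{(1-\varepsilon)\kappa+2(1\wedge\varepsilon\kappa)}a\Big\},
$$

$$
e^*(b,D)=\Big(1+\frac1a\Big)\big(1+(1-\varepsilon)\kappa+(1\wedge\varepsilon\kappa)\big).
$$

The first entry of the maximum gives the classical rate, obtained by optimizing (1).

**Corollary 3.** *Let $\phi(t)\asymp t$ and $\Theta=[\beta,1]\times(0,1]\times[a_0,a_1]\times[0,1]$.*

*(i) The optimal rate is the classical one in every model if and only if $a_0\ge1/\beta$.*

*(ii) One estimator attains the optimal rates over all of $\Theta$ if and only if $a_0\ge(1+1/\beta)/2$.*

**Proof.** Here $1\le\kappa\le1/\beta$, so the second entry of the maximum never exceeds the first. The third entry is largest at $\varepsilon=0$, where it equals $\kappa+\kappa/a$. This gives (i).

If $a_0\ge(1+1/\beta)/2$, then

$$
e^*(b,D')\le(1+1/a_0)(1+\kappa)\le3+\kappa\le e(b,D),
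$$

so (9) holds with $\rho=r$.

Otherwise take $\theta=((\beta,1),(a_0,1))$ and $\theta'=((1,1),(a_0,0))$. Then $e(\theta)=3+1/\beta$ and $e(\theta')=4$. The exponent $e^*(b,D')=(1+1/a_0)(1+1/\beta)$ exceeds both, so (9) fails. ∎

For instance, let $\beta=1/5$. If $3\le a_0<5$, dependence slows the optimal rate in some models, yet full adaptation is possible. If $a_0=2$, the two models in the proof have optimal rates $(\log n/n)^{1/8}$ and $(\log n/n)^{1/4}$, but no estimator is faster than $(\log n/n)^{1/9}$ on both.

### 4.2. Exponential small ball probabilities

Suppose that $-\log\phi(t)\asymp t^{-d_0}$ as $t\to0$, and that $b_2\ge\beta$ on $\Theta$. Brownian motion in the supremum norm, at $x=0$, has $d_0=2$.

For a fixed constant $C$ we have $\varphi^{-1}\le\max_{i\le3}\Psi_i\le r^{-C}\varphi^{-2}$. Hence $r_n\asymp(\log n)^{-b_1/d_0}$ whatever $D$ is. Condition (9) then holds with $\rho=r$, so full adaptation is possible for every $a_0>1$.

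## 5. Appendix

**Proof of Lemma 1.** Let $E_1,\dots,E_q$ be events of probability at most $u\le1$, determined by consecutive disjoint time intervals of length at least $l$. We first show that, for $t>0$,

$$
P\Big(\sum_i\mathbb I_{E_i}\ge t\Big)\le2^{q+1}u^{t/2}+q\alpha(l).\tag{14}
$$

On the event in (14), the sum over the odd indices or the sum over the even indices is at least $t/2$. In either sum, replace the indicators by independent copies one at a time, starting with the last.

Replacing $\mathbb I_{E_i}$ changes the probability by $|P(F\cap E_i)-P(F)P(E_i)|$, where $F$ is the event that the other terms add up to $\lceil t/2\rceil-1$. Conditioning on the copies shows that this is at most $\alpha(l)$. For independent indicators the probability is at most $2^qu^{t/2}$. This proves (14).

Put $G=\lceil32a_1/(a_0-1)\rceil$ and $p=(\exp(-a_0G)/4)^8$. For $J\ge G$, divide the blocks into $G$ consecutive groups, each with between $J/(2G)$ and $2J/G$ blocks. Call a group *bad* if some statistic misses its interval on at least $J/(4G)$ blocks of the group. By (14) and a union bound, a group is bad with probability at most

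$$
n\log^3n\,\big(2n^{-a_0}+J\alpha(N)\big)\lesssim n^{-(a_0-1)/2}.
$$

Each group has length at least $n/(4G)$. Apply (14) again, now to the groups. The probability that at least $G/8$ of them are bad is

$$
\lesssim n^{-(a_0-1)G/32}+n^{-a}\lesssim n^{-a}.
$$

Outside this event, each statistic misses its interval on fewer than $(G/8)(2J/G)+J/4=J/2$ blocks. Its median therefore lies in the interval. ∎

**Proof of Lemma 2.** The survival function $\bar F(y|z)=1-\int_0^yf(t|z)dt$ is at least $\eta$, and

$$
|\bar F(y|z)-\bar F(y'|z')|\le Ad(z,z')^{b_1}+\nu|y-y'|.
$$

The assertions about $\lambda=f/\bar F$ follow.

By (A5), $\lambda_{k,h}(y)$ is the average of $\lambda(t|z)$ under the measure

$$
K(d(x,z)/k)\,H'((y-t)/h)\,R(t|z)\,\mathbb I_{[0,1]}(t)\,dt\,P_X(dz).
$$

This measure is carried by $\{d(x,z)\le k,\ |t-y|\le h\}$, which gives (3). Its total mass is $EV_1\gtrsim h\phi(k)$, because one of $[y-h/2,y]$ and $[y,y+h/2]$ lies in $[0,1]$.

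Under (A6), the ratio $R(t|z)/R(y|z)$ is at least $\eta$ and equals $1+O(h)$ on this set. Hence

$$
\lambda_{k,h}(y)=\iint\lambda(t|z)\,\sigma_k(dz)\,\tau_h(dt)+O(h).
$$

Here $\sigma_k$ is a probability on $B(x,k)$ that does not depend on $h$, and $\tau_h$ is a probability on $[y-h,y+h]\cap[0,1]$ that does not depend on $k$. The Hölder property of $\lambda$ in each variable gives (4). ∎

The next two proofs use the following inequality.

**Lemma 6.** *Cut a block into stretches of length $m_a$. Let $W_i$ be a centered, square integrable function of the $i$-th stretch. Under (A4a), for $t>0$,*

$$
P\Big(\Big|\sum_iW_i\Big|>t\Big)\le\frac6{t^2}\sum_iEW_i^2+\frac p{30}.
$$

**Proof.** We use the inequality of Volkonskii and Rozanov (1959). If $Z_1,\dots,Z_q$ are complex, bounded by one, and determined by time intervals separated by gaps of at least $m$, then $|E\prod Z_i-\prod EZ_i|\le16(q-1)\alpha(m)$.

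Let $S$ be the sum of the $q$ odd-indexed terms, and let $v$ be the sum of their variances. Comparison with independent copies gives

$$
1-E\cos(sS)\le s^2v/2+16(q-1)\alpha(m_a).
$$

The truncation inequality $P(|S|\ge2/u)\le u^{-1}\int_{-u}^u(1-E\cos sS)\,ds$, with $u=4/t$, yields

$$
P(|S|\ge t/2)\le6v/t^2+32(q-1)\alpha(m_a).
$$

Add the same bound for the even-indexed terms, and use $32(N/m_a)\alpha(m_a)\le p/30$. ∎

**Proof of Lemma 3.** Write $\phi=\phi(k)$ and $I_i=\mathbb I\{X_i\in B(x,k)\}$. We have

$$
0\le U_i\lesssim I_i\,\mathbb I\{|Y_i-y|\le h,\ Y_i\le1\},\qquad 0\le V_i\lesssim hI_i.
$$

By (A1), (A3) and (A4b), $EU_i^2\lesssim h\phi$ and $EU_iU_j\lesssim h^2EI_iI_j$ for $i\ne j$. The sum of the $U_i$, or of the $V_i$, over a stretch therefore has second moment

$$
\lesssim m_ah\phi+h^2E\Big(\sum_{i\le m_a}I_i\Big)^2.
$$

There are at most $2N/m_a$ stretches. Put $\sigma^2=1/(Nh\phi)+w_a(k)$. By Lemma 6, with probability at least $1-p$, both block sums are within $O(Nh\phi\sigma)$ of their means.

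Since $EV_1\gtrsim h\phi$ and $0\le\lambda_{k,h}\le\nu/\eta$, this gives (5) when $\sigma$ is below a fixed constant. For larger $\sigma$, (5) holds because of the truncation at $\nu/\eta$.

For (6), assumptions (A1), (A4a) and (A4b) give

$$
EI_1I_{1+l}\le4\phi^2+\min(L\phi^{1+\varepsilon},cl^{-a}).
$$

Sum over $l<m_a$, using $\sum_{l<m}\min(u,l^{-a})\lesssim u\min(m,u^{-1/a})$ for $0<u\le1$. ∎

**Proof of Lemma 4.** Keep the notation $\phi$ and $I_i$, and put $Z_i=M_i-EM_i$. Then $\sum M_i^2\le2\sum Z_i^2+8Nm\phi^2$.

For fixed signs $\sigma_i$, the sum $\sum\sigma_iZ_i$ is a sum of terms $\pm(I_l-EI_l)$ over the block. Cut it afresh into stretches of length $m_a$. Each piece has variance at most $E(\sum_{l\le m_a}I_l)^2$, so Lemma 6 gives

$$
P\Big(\Big|\sum\sigma_iZ_i\Big|>t\Big)\le\frac{12(N\phi)^2w_a(k)}{t^2}+\frac p{30}.
$$

Now let the signs be independent and uniform. Given the data, the Paley–Zygmund inequality shows that $(\sum\sigma_iZ_i)^2\ge\frac12\sum Z_i^2$ with probability at least $1/12$. Thus $P(\sum Z_i^2>2t^2)$ is at most twelve times the preceding bound. Taking $t^2=240(N\phi)^2w_a(k)/p$ proves (10).

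For (11), take $m=m_a$ and let $S$ be the sum of $M_i^2$ over the complete stretches. Then $ES\ge(N\phi)^2w_a(k)/2$. Since $M_i\le m_a$, the variances of the terms of $S$ add up to at most $m_a^2ES$. By Lemma 6,

$$
P(S<ES/2)\le24m_a^2/ES+p/30.
$$

If $ES\ge48m_a^2/p$, it follows that $w_a(k)\le4\hat w^{(j)}(k,m_a)$ with probability at least $1-p$. Otherwise $w_a(k)\le96m_a^2/(pN^2\phi^2)$. ∎

**Proof of Lemma 5.** We distinguish cases $i=1,\dots,4$ according to which $\Psi_i$ exceeds $n/\log n$. In case 4, $(a,\varepsilon)$ denotes $D'$. The constant $\gamma\le1/17$ will be small enough in terms of $A$, $c$ and $a_1$. We take $Y_i\in[0,2]$ and $C_i=2$, so nothing is censored and (A6) holds.

*Construction.* Let $g$ be the piecewise linear function that vanishes outside $(0,1)$ and has $g(1/4)=1$ and $g(3/4)=-1$. It is $4$-Lipschitz and has integral zero. Put

$$
\chi(z)=1\wedge\big(2-2d(x,z)r^{-1/b_1}\big)_+,
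$$

except in case 2, where $\chi\equiv1$. Let $v=\int\chi\,d\mu>0$ and $t=r\vee v^\varepsilon$. Outside case 2 we have $v\le\phi(r^{1/b_1})$. Choose the parameters as follows.

| Case | $\ell$ | $\pi/\gamma$ | $q$ | $m$ | $\zeta$ |
|---|---|---|---|---|---|
| 1 | $r^{1/b_2}$ | $v\ell$ | $1$ | $1$ | $\pm r/2$ |
| 2 | $r$ | $r^2$ | $1$ | $(\pi/\gamma)^{-1/a}$ | $\pm1/2$ |
| 3 | $1$ | $v^{1-\varepsilon}t^2$ | $v^\varepsilon/t$ | $(\pi/\gamma)^{-1/a}$ | $\pm r/(2t)$ |
| 4 | $1$ | $v^{1-\varepsilon}rt$ | $v^\varepsilon/t$ | $(\pi/\gamma)^{-1/a}$ | $1$ |

With respect to $P_0=\mu\otimes\mathrm{Unif}[0,2]$, define the probability densities

$$
\psi_{\pm1}(z,y)=1-q+\frac{2q}{v\ell}\chi(z)\big(\mathbb I_{[0,\ell]}(y)\pm g(y/\ell)\big).
$$

In cases 1–3, define $\psi_0$ by $(1-\pi)\psi_0+\pi(\psi_1+\psi_{-1})/2=1$. In case 4, define it by $(1-\pi)\psi_0+\pi\psi_1=1$. In every case $\pi\le\gamma$ and $\pi q/(v\ell)\le\gamma$, so

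$$
|\psi_0-1|\le4\gamma/(1-\gamma)\le1/4.
$$

Let $(\xi_j)$ be a stationary Markov chain with $P(\xi_j=0)=1-\pi$ and $P(\xi_j=\pm1)=\pi(1\pm\zeta)/2$. At each step it is redrawn from this law with probability $1/m$, and otherwise it stays where it is. Given the chain, the pairs $(X_j,Y_j)$ are independent with densities $\psi_{\xi_j}$.

*Verification of (A4a).* The coefficient $\alpha(l)$ is at most the mean total variation distance between the $l$-step law of the chain and its stationary law. Since $\pi\le\gamma m^{-a}$,

$$
\alpha(l)\le2\pi(1-1/m)^l\le2\gamma m^{-a}\exp(-l/m)\le2\gamma a^al^{-a}\le cl^{-a}.\tag{15}
$$

*Verification of (A4b).* In case 1 the data are i.i.d., and (A4b) follows from the marginal law computed below.

In case 2 the covariates are i.i.d. and independent of the responses. By Cauchy–Schwarz, the joint density of two responses is at most $\frac14\sup_yE\psi_{\xi_1}^2\le\frac14(25/16+16\gamma)\le1$.

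In cases 3 and 4, each $\psi_\xi(z,y)$ is at most four times its average over $y\in[0,2]$. Given the chain and the covariates, the responses are thus independent with densities at most $2$. Their pairwise conditional densities are therefore at most $4$.

In these two cases, the probability of $B(x,s)$ is at most $5\phi(s)/4$ in state $0$, and at most $\phi(s)+q(1\wedge\phi(s)/v)$ in the other states. Since $\pi q^2\le\gamma v^{1+\varepsilon}$, Cauchy–Schwarz bounds the joint small ball probability by

$$
2\phi(s)^2+2\pi q^2(\phi(s)/v)^{1+\varepsilon}\le3\phi(s)^{1+\varepsilon}.
$$

*Cases 1–3.* Here $2\pi q|\zeta|/(v\ell)=\gamma r$. The two signs of $\zeta$ give laws $P_\pm$ with covariate law $\mu$ and conditional densities

$$
f_\pm(y|z)=\tfrac12\big(1\pm\gamma r\chi(z)g(y/\ell)\big),\qquad0\le y\le2.
$$

They satisfy (A1), (A3) and (A5). For small $\gamma$ they also satisfy (A2), because

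$$
r|\chi(z)-\chi(z')|\le2d(z,z')^{b_1},\qquad r|g(y/\ell)-g(y'/\ell)|\le4|y-y'|^{b_2}.\tag{16}
$$

Thus $P_\pm\in\mathcal P(\theta)$, and $\|f_+-f_-\|=\gamma r$.

The Kullback–Leibler divergence between the two stationary laws of the chain is at most $4\pi\zeta^2\le\gamma$. By convexity, each transition adds at most $4\pi\zeta^2/m$. The table and the monotonicity of $\Psi_i$ in $\varphi$ give $4\pi\zeta^2/m\le\gamma/\Psi_i$.

The law of the data given the chain does not depend on the sign of $\zeta$. The divergence between the two laws of the sample therefore satisfies

$$
\mathrm{KL}\le\gamma+2\gamma\log n\le\tfrac12\log n.
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P_+(E)+P_-(E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $E$. Taking $E=\{\|\tilde f_{n'}-f_+\|\ge\gamma r/2\}$ gives the result.

*Case 4.* Let $Q$ be the law of the process just constructed. Its one-dimensional marginal is $P_0$, so $f_Q\equiv1/2$ and $Q\in\mathcal P(\theta')$.

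Let $P$ be the i.i.d. law with density $\psi_0$. Its conditional density on $[0,2]$ is

$$
f_P(y|z)=\frac{1-u\chi(z)(\mathbb I_{[0,1]}(y)+g(y))}{2-u\chi(z)},\qquad u=\frac{2\gamma r}{1-\pi+\gamma rv}\in[2\gamma r,3\gamma r].
$$

By (16), it satisfies (A2) with exponents $b$ for small $\gamma$. Also $f_P\le1$, $P(Y_1\ge1|X_1)\ge1/2$, and the covariate has $\mu$-density in $[3/4,5/4]$. Hence $P\in\mathcal P(\theta)$. Evaluating at $y=1/4$ gives $\|f_P-f_Q\|\ge3u/4\ge\gamma r$.

If the chain stays at $0$ up to time $n'$, the sample from $Q$ is distributed as a sample from $P$. Since $\pi/m\le\gamma/\Psi_4$, this happens with probability

$$
(1-\pi)(1-\pi/m)^{n'-1}\ge\tfrac12\exp(-4n\pi/m)\ge\tfrac12n^{-1/2}.
$$

Let $E=\{\|\tilde f_{n'}-f_P\|<\gamma r/2\}$. Either $P(E^c)\ge1/2$ or $Q(E)\ge n^{-1/2}/4$. On $E$ we have $\|\tilde f_{n'}-f_Q\|\ge\gamma r/2$, so both alternatives give the result. ∎

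**Proof of Proposition 1.** Use the chain above with $\zeta=1$, $m=n$ and $\pi=\gamma n^{-a}$, for a small $\gamma$. Let the covariates be i.i.d. with law $\mu$ and independent of everything else, and let $C_j=2$. Given the chain, draw the $Y_j$ independently, uniform on $[0,2]$ in state $0$ and on $(1,2]$ in state $1$.

By (15), the resulting law $Q$ belongs to $\mathcal P(\theta)$. So does the i.i.d. law $P$ corresponding to state $1$. On $[0,1]$ we have $f_Q=(1-\pi)/2\ge1/4$ and $f_P=0$.

The chain stays in state $1$ up to time $n$ with probability at least $\pi(1-1/n)^{n-1}\ge\pi/3$. The argument of case 4 gives the result with $c'=\gamma/6$. ∎

## Conclusion

Under the assumptions of Section 2, we have extended the bound (1) to every mixing exponent $a>1$, with an explicit additional term, and found all the almost complete rates that one estimator can attain uniformly over a family of models. Dependence that shows in the sample can be measured by counting visits to a ball, and it does not hinder adaptation. The only obstruction comes from clusters that the sample misses, and its size is $s_n$.

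Our lower bounds are worst-case bounds over the models, and the adaptive estimator uses $\phi$ and the fixed constants. We leave open Hölder exponents above one, and whether (A6) is needed for non-nested smoothness classes.
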